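# Learning Acquisition Equilibria from Public Prices at a Rate Independent of the Population and the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated acquisition games with transient impact, where $N$ agents fill private quotas within $T$ periods and observe only public prices. Projected gradient play is known to give $O(\log K)$ regret and $O(1/K)$ squared distance to equilibrium after $K$ episodes. A different step size, which requires a bound on $N$, reaches accuracy $\delta$ in $O(N^2\log(1/\delta))$ episodes.

We give a single deterministic algorithm that needs no information about $N$ and has $O(\log K)$ regret against arbitrary competitors. If the impact of a purchase strictly decreases with time, self-play reaches and keeps accuracy $\delta$ after $O(\log(1/\delta))$ episodes, with a constant that depends on neither $N$ nor $T$. In the rest of the transient stability region, $O(\log^2(1/\delta))$ episodes suffice, again uniformly in $N$ and $T$.

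The main tool is a change of coordinates in which the demand of the whole hidden population acts coordinatewise through one scalar function. Its distortion is bounded independently of the horizon.

## 1 Introduction

Suppose that $N$ agents buy a common resource over $T$ periods, each with a private quota to fill by the deadline. If $q_t$ is their total demand in period $t$, the public price $P_t$ and the impact state $I_t$ follow

$$P_t=I_t+\kappa q_t,\qquad I_{t+1}=\gamma I_t+\lambda q_t. \tag{1}$$

One unit bought now moves the current and subsequent prices by $\kappa,\lambda,\lambda\gamma,\lambda\gamma^2,\dots$. The game is repeated over episodes, and prices are all that an agent sees of its competitors.

Anonymous (2026, Theorem 3.1) proves three guarantees for online projected gradient descent (OPGD) in this game. With harmonic steps, regret is $O(\log K)$, and in self-play the squared distance to equilibrium is $O(1/K)$. For $\gamma<1$ and a constant step tuned to $N$, the squared distance contracts by the factor $1-((N+1)\chi)^{-2}$ per episode. Here $\chi$ is a condition number determined by $(\kappa,\lambda,\gamma)$. The constant step comes with no adversarial regret guarantee.

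**Main Question.** All agents react to the same price, so gradient play overshoots unless its steps are of order $1/N$. One could instead search for the equilibrium price by a generic cutting-plane method, but then one pays for the dimension $T$. We ask:

> *Can agents who see only prices learn the equilibrium at a geometric rate that depends on neither $N$ nor $T$, while keeping logarithmic regret?*

**Contributions and Techniques.** The answer is yes whenever the sequence $\kappa,\lambda,\lambda\gamma,\dots$ is strictly decreasing (Theorem 3.1). The factor $(N+1)^2\chi^2$ in the number of episodes becomes $O(\chi\log(2/\sigma))$, where $1-\sigma$ is the largest ratio of consecutive terms of that sequence. For the remaining stable parameters with $\gamma<1$, the bound is still uniform in $N$ and $T$ but has a second logarithm. Table 1 compares the guarantees.

| Method | Needs $N$ | Adversarial regret | Episodes |
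|---|---|---|---|
| OPGD, harmonic step | no | $O(\log K)$ | $O(N/\delta)$ |
| OPGD, constant step | yes | none given | $O(N^2\log(1/\delta))$ |
| This paper, $\lambda<\kappa$ | no | $O(\log K)$ | $O(\log(1/\delta))$ |
| This paper, $\lambda\ge\kappa$ | no | $O(\log K)$ | $O(\min\{\log(1/\delta),T,N\}\log(1/\delta))$ |

*Table 1: Episodes needed for squared distance $\delta V^2$, where $V$ is the total quota, for $I_1=0$ and fixed stable parameters with $\gamma<1$.*

Our agents respond to a common reference price computed from the public history. In suitable coordinates, their total response applies one unknown scalar function to each coordinate (Theorem 4.1). An implicit price update, which cannot overshoot, therefore splits into $T-1$ scalar equations. One episode performs a bisection step on all of them. Hardy's inequality bounds the distortion of the coordinates uniformly in $T$, so a constant number of episodes per update is enough.

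For $\lambda\ge\kappa$ these coordinates are unavailable. There we prove that equilibrium demand is exponentially close to constant away from the ends of the horizon, uniformly over all populations. This leaves only $O(\log(1/\delta))$ dimensions to search.

**Relation to Previous Work.** The model, its strong monotonicity and the price-based gradient are taken from Anonymous (2026). Under permanent impact, Kearns & Shi (2025) obtain coarse correlated equilibria, and Hossain et al. (2026) obtain last-iterate convergence in a broader Bayesian model, at subgeometric rates. Jordan et al. (2025) treat general strongly monotone games with an unknown modulus.

Geometric rates for first-order methods, such as that of Malitsky & Tam (2020), are governed by the ratio of the Lipschitz and monotonicity constants. That ratio is at least of order $N$ here. The rate of Jacquot et al. (2017) for a related quota-constrained game also deteriorates with $N$. Cutting-plane methods for variational inequalities (Lüthi, 1985; Magnanti & Perakis, 1995) depend polynomially on the dimension. We know of no earlier geometric rate for this game that is uniform in both $N$ and $T$.

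Several ingredients are borrowed. Responding to a broadcast signal is standard in aggregative games (e.g., Grammatico, 2017). Nested supports appear in parallel-link routing (Orda et al., 1993) and in parametric complementarity problems (Pang & Chandrasekaran, 1985). Our outer update is a corrected forward–backward step of the type studied by Giselsson (2021) and Bùi & Combettes (2020). Playing a mixture and recovering the feedback of one component by linearity follows Cai et al. (2025), who also use the standard device of switching to a safe algorithm. The exponential weights in Appendix C.2 follow Combes & Thomas (1973).

## 2 Model, Notation and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Delta_T$ is the probability simplex, and $e_T$ is the last basis vector. From here on, $O(\cdot)$ hides only absolute constants.

**The Acquisition Game.** Let $N\ge1$, $T\ge2$, $\kappa,\lambda>0$ and $\gamma\in(0,1)$. Agent $i$ has quota $B_i>0$ and chooses $x_i\in\mathcal X_i=B_i\Delta_T$. Write $X=(x_1,\dots,x_N)$, $q=\sum_ix_i$ and $V=\sum_iB_i$. Every episode starts from the same state $I_1=z\ge0$.

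Let $d=(1,\gamma,\dots,\gamma^{T-1})^\top$ and $A=\kappa I+\lambda L$, where $L_{tu}=\gamma^{t-u-1}$ for $u<t$ and $L_{tu}=0$ otherwise. By (1), the price, the cost of agent $i$ and its gradient are

$$P=zd+Aq,\qquad C_i=\langle x_i,P\rangle,\qquad g_i=P+A^\top x_i .$$

An agent knows $(\kappa,\lambda,\gamma)$, $T$ and its own quota, and observes $P$ after each episode. As in Anonymous (2026), we assume stability:

$$\mu:=\kappa-\frac{\lambda}{1+\gamma}>0. \tag{A}$$

We use the constants

$$\ell=\kappa+\frac{\lambda}{1-\gamma},\quad \chi=\frac{\ell}{\mu},\quad \sigma=1-\max\Big\{\gamma,\frac\lambda\kappa\Big\},\quad H=\frac{\chi}{1-\gamma},\quad W=V+\frac{z\|d\|}{\ell}.$$

The scale $W$ equals $V$ when $z=0$, and it is bounded uniformly in $T$.

**Lemma 2.1.** *Let $Q(v)=\langle Av,v\rangle$. Then $Q(v)\ge\mu\|v\|^2$, $\|A\|\le\ell$, and $\max\{\|Av\|^2,\|A^\top v\|^2\}\le\ell Q(v)$.*

The proof is in Appendix A. In particular, each cost is $2\mu$-strongly convex in the agent's own schedule. The game has a unique pure Nash equilibrium $X^\star$ (Anonymous, 2026, Theorem 2.1), whose aggregate we denote by $q^\star$.

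**Gap and Regret.** Define $\operatorname{gap}_i(X)=\max_{u\in\mathcal X_i}\langle g_i,x_i-u\rangle$. Agent $i$ can compute it from the price, and by convexity it bounds the gain from any deviation. Since $\|g_i\|\le2\ell W$ and $\mathcal X_i$ has diameter $\sqrt2B_i$, we always have $\operatorname{gap}_i\le3\ell WB_i$.

The sum $\sum_i\langle g_i(X)-g_i(X^\star),x_i-x_i^\star\rangle$ equals $Q(q-q^\star)+\sum_iQ(x_i-x_i^\star)$. Together with the equilibrium conditions, this gives

$$\operatorname{dist}^2(X):=\|X-X^\star\|_F^2+\|q-q^\star\|^2\le\frac1\mu\sum_i\operatorname{gap}_i(X). \tag{2}$$

Against competing demands $y^k\in(V-B_i)\Delta_T$, the regret is

$$\operatorname{Reg}_i(K)=\sum_{k=1}^KC_i(x_i^k;y^k)-\min_{u\in\mathcal X_i}\sum_{k=1}^KC_i(u;y^k).$$

## 3 Learning across Episodes with Reference Prices

For $p\in\mathbb R^T$ and $B>0$, the *response* $R(p;B)$ is the schedule $x\in B\Delta_T$ satisfying

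$$\langle p+A^\top x,u-x\rangle\ge0\quad\text{for all }u\in B\Delta_T. \tag{3}$$

It exists and is unique because $A^\top$ is strongly monotone. It is unchanged when a multiple of $\mathbf 1$ is added to $p$.

**Queries.** Fix an accuracy $\varepsilon\in(0,1/2]$. Many tiny agents would make total demand very sensitive to $p$, so we let them imitate a larger agent at a reduced scale. Put

$$B_i^+=\max\{B_i,\varepsilon W\},\qquad \omega_i=B_i/B_i^+,\qquad D(p)=\sum_i\omega_iR(p;B_i^+).$$

A *query* is a conjectured aggregate demand $s\in\mathbb R^T$. The *reply* of agent $i$ and the *residual* are

$$\hat x_i(s)=\omega_iR(zd+As;B_i^+)\in\mathcal X_i,\qquad f(s)=s-D(zd+As).$$

An answer to the query is a vector $\tilde f$ with $\|\tilde f-f(s)\|\le\eta$, where

$$\eta=10^{-5}\,\varepsilon^2\sigma^{10}W/(\chi^2T).$$

The factor $\sigma^{10}$ is omitted if $\lambda\ge\kappa$. With exact prices the answers will be exact, and the tolerance is used only in Section 3.1. The query is *accepted* if $\|\tilde f\|\le\varepsilon W$. Let

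$$\Lambda(\delta)=\begin{cases}\chi\log(2/\sigma)&\text{if }\lambda<\kappa,\\ H\log(H/\delta)&\text{if }\lambda\ge\kappa.\end{cases}$$

Theorem 4.2 provides a deterministic *search* that finds an accepted query within a *budget* of $C_0\Lambda(\varepsilon)\log(\chi/\varepsilon)$ queries, for an absolute constant $C_0$. It uses only $(\kappa,\lambda,\gamma,T,z,V,\varepsilon)$ and the answers, so all agents can run identical copies of it.

**Algorithm 1: Reference-price learning for agent $i$**

1. Play $\bar x_i=B_ie_T$. If the price is $\hat zd+\kappa\hat Ve_T$ for some $\hat z\ge0$ and $\hat V\ge B_i$, use these values as $z$ and $V$. Otherwise go to Step 4.
2. For stages $m=0,1,\dots$, set $\varepsilon=\varepsilon_m:=(2\chi)^{-2^m}$ and do the following.
   - Play $\bar x_i$ once and record the price $\bar P$.
   - Run the search. For each query $s$, play $(1-\varepsilon)\bar x_i+\varepsilon\hat x_i(s)$, observe $P$, and answer
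   $$\tilde f=s-A^{-1}\Big(\frac{P-(1-\varepsilon)\bar P}{\varepsilon}-zd\Big).$$
   - When a query $s$ is accepted, set $\bar x_i\leftarrow\hat x_i(s)$ and end the stage.
3. After every episode of stage $m$, go to Step 4 if $\operatorname{gap}_i>8\varepsilon_{m-1}\ell WB_i$, where $\varepsilon_{-1}=1$. Do the same if the search exhausts its budget without an acceptance or cannot continue.
4. From now on run OPGD, with step $1/(2\mu j)$ in its $j$-th episode.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under (A), for all $N$, $T$, quotas and $z\ge0$. Let $\Theta_i=C\Lambda(1/2)\log(2\chi)\,\ell WB_i$, and let $\mathcal G_i$ bound $\|g_i\|$ over feasible profiles.*

1. *If agent $i$ uses Algorithm 1, then against any sequence of competing schedules,*
$$\operatorname{Reg}_i(K)\le\frac{\mathcal G_i^2}{4\mu}(1+\log K)+\Theta_i .$$

2. *If all agents use Algorithm 1, then $\operatorname{Reg}_i(K)\le\Theta_i$ for all $K$. Moreover, for every $\delta\in(0,1/2]$ and every episode*
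$$k\ge C\min\{\Lambda(\delta),\,T,\,N\chi\}\log(\chi/\delta),$$
*we have $\operatorname{gap}_i(X^k)\le\delta\mu WB_i$ for all $i$, and $\operatorname{dist}^2(X^k)\le\delta VW$.*

3. *In particular, if $\lambda<\kappa$ and all agents use Algorithm 1, then for every $k$,*
$$\|X^k-X^\star\|_F^2+\|q^k-q^\star\|^2\le8\chi VW\exp\Big(-\frac{k}{C\chi\log(2/\sigma)}\Big).$$

The proof is in Appendix D. The coefficient of $\log K$ is half that of Anonymous (2026), only because Step 4 uses the full modulus $2\mu$. The additive term $\Theta_i$ is the cost of obtaining all three guarantees from one algorithm. Part 2 controls the incentive of every agent per unit of its own quota, however small that quota is. The term $N\chi$ shows that the geometric rate is never worse than the earlier one, up to an absolute constant.

**Gradient Play Must Depend on $N$.** A sharper analysis of constant-step OPGD could not give Part 3. Take $T=2$, $z=0$, $\lambda<\kappa$ and $N\ge2$ equal quotas, so that the equilibrium is interior. Near it, a step of size $\alpha$ multiplies the vector of first-period errors by $I-c(I+\mathbf 1\mathbf 1^\top)$, where $c=\alpha(2\kappa-\lambda)/2$. The eigenvalues are $1-c$ and $1-c(N+1)$. For every $\alpha$, one of them has modulus at least $N/(N+2)$.

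### 3.1 Extensions: Finite Precision and Permanent Impact

With exact real-valued prices, agents could try to encode all their quotas in the digits of a price. Algorithm 1 does not rely on this.

**Proposition 3.2.** *Parts 2 and 3 of Theorem 3.1 remain true if each price vector in stage $m$ is observed with an arbitrary error, common to all agents, of norm at most $\varepsilon_m\mu\eta/2$, where $\eta$ is evaluated at $\varepsilon_m$.*

The first episode reveals only $z$ and $V$. After it, accuracy $\delta$ is thus reached with $O(\log(T\chi/(\sigma\delta)))$ bits per price, whatever $N$ is ($\sigma$ is omitted if $\lambda\ge\kappa$).

For $\gamma=1$ we have $A+A^\top=2\mu I+\lambda\mathbf 1\mathbf 1^\top$ and $\|A\|\le\kappa+\lambda T$. Hence Lemma 2.1 holds with $\ell=(\kappa+\lambda T)^2/\mu$. Using the search of Appendix C.2 on all of $\mathbb R^T$, together with that of Appendix C.3, gives Parts 1 and 2 with $\Lambda=T$. This is the classical cutting-plane dependence on the dimension.

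## 4 Finding the Equilibrium Price

Assume first that $\lambda<\kappa$, so that $\sigma>0$. For $S\subseteq[T]$, let $y^S$ be the vector supported on $S$ that solves the triangular system $(A^\top y^S)_t=1$, $t\in S$. For an ordering $\pi=(t_1,\dots,t_T)$ of the periods, put

$$S_j=\{t_1,\dots,t_j\},\qquad y_j=y^{S_j},\qquad M_j=\mathbf 1^\top y_j,\qquad v_j=y_j/M_j .$$

The vector $v_T$ does not depend on $\pi$, and $A^\top v_T$ is a multiple of $\mathbf 1$. For $c\in\mathbb R^{T-1}$ define

$$F_\pi c=\sum_{j<T}c_j(v_j-v_{j+1}),\qquad \|c\|_*^2=\sum_{j<T}(c_j/j)^2 .$$

Let $\mathcal C=\{b:0\le b_1\le\dots\le b_{T-1}\}$ and $\Gamma=6\sigma^{-5}$. Scalar functions act on vectors coordinatewise.

**Theorem 4.1 (Separable Demand).** *Suppose $\lambda<\kappa$.*

1. *For all $\pi$, $b\in\mathcal C$ and $B>0$, we have $R(-A^\top F_\pi b;B)=Bv_T+F_\pi\min\{b,B\}$. Hence*
$$D(-A^\top F_\pi b)=Vv_T+F_\pi\varphi(b),\qquad\text{where }\varphi(x)=\sum_i\omega_i\min\{B_i^+,x\}. \tag{4}$$
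2. *For all $\pi$ and $c$, we have $\Gamma^{-1}\|c\|_*\le\|F_\pi c\|\le\Gamma\|c\|_*$.*
3. *Every $w$ with $\mathbf 1^\top w=0$ equals $F_\pi b$ for some $\pi$ and a unique $b=b(w)\in\mathcal C$. Moreover, $\|b(w)-b(w')\|_*\le\Gamma\|w-w'\|$.*

The coordinate $b_j$ is the quota above which an agent starts to use period $t_{j+1}$. The hidden population enters only through $V$ and $\varphi$, and one query evaluates $\varphi$ at any $T-1$ points. The proof is in Appendix B.

**Theorem 4.2 (Query Complexity).** *There are deterministic searches, none of which uses $N$, that find an accepted query within the following numbers of queries:*

1. *$O(\chi\log(2/\sigma)\log(\chi/\varepsilon))$, if $\lambda<\kappa$;*
2. *$O(\min\{T,H\log(H/\varepsilon)\}\log(\chi/\varepsilon))$;*
3. *$O(N\chi\log(\chi/\varepsilon))$.*

*Interleaving the applicable ones takes at most $C_0\min\{\Lambda(\varepsilon),T,N\chi\}\log(\chi/\varepsilon)$ queries.*

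The proof is in Appendix C. The second search computes centroids, which is expensive. For $\lambda<\kappa$, the first search alone yields Parts 1 and 3 of Theorem 3.1, with a number of arithmetic operations per episode that is polynomial in $T$.

## 5 Conclusions and Open Questions

Under transient impact, the number of episodes needed to learn the equilibrium from prices is bounded independently of the population and the horizon. This is compatible with logarithmic regret.

Our uniform rate is geometric only for $\lambda<\kappa$. Can the second logarithm be removed for $\lambda\ge\kappa$, and can the dependence on $T$ be removed at $\gamma=1$? We also do not improve the known guarantees for random quotas or for price noise of fixed variance. Finally, our absolute constants are large, and we make no claim about small instances.

## A Basic Estimates

**Proof of Lemma 2.1.** Let $U$ be the shift $(Uv)_t=v_{t-1}$, with $v_0=0$. Then $L=U(I-\gamma U)^{-1}$. Since $\frac{\ell-\mu}2=\frac{\lambda}{1-\gamma^2}$ and $\frac{\ell+\mu}2=\kappa+\frac{\lambda\gamma}{1-\gamma^2}$,

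$$A-\frac{\ell+\mu}2I=\frac{\ell-\mu}2\,(U-\gamma I)(I-\gamma U)^{-1}.$$

For every $w$,

$$\|(U-\gamma I)w\|^2-\|(I-\gamma U)w\|^2=(1-\gamma^2)(\|Uw\|^2-\|w\|^2)\le0 .$$

Thus $\|A-\frac{\ell+\mu}2I\|\le\frac{\ell-\mu}2$, which gives the first two claims. It also gives $\|A-\frac\ell2I\|\le\frac\ell2$, and the same for $A^\top$. Expanding $\|Av-\frac\ell2v\|^2\le\frac{\ell^2}4\|v\|^2$ and its analogue for $A^\top$ gives the last claim. □

Fix $\varepsilon$ and let $N_\varepsilon=\sum_i\omega_i$. Then $N_\varepsilon\le\min\{N,1/\varepsilon\}$.

**Lemma A.1.**

1. *$\langle p-p',D(p)-D(p')\rangle\le-Q(D(p)-D(p'))/N_\varepsilon$ for all $p,p'$.*
2. *The residual has a zero $s^\star\in V\Delta_T$. For all $s$,*
$$\langle A(s-s^\star),f(s)\rangle\ge\max\Big\{Q(s-s^\star),\frac{Q(f(s))}{N_\varepsilon+1}\Big\},\qquad\|f(s)\|\le\frac{2\chi}{\varepsilon}\|s-s^\star\| .$$
3. *If $s$ is accepted, the profile of replies to $s$ has $\operatorname{gap}_i\le4\varepsilon\ell WB_i$ for all $i$.*

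*Proof.* **Part 1.** Let $u_i=R(p;B_i^+)-R(p';B_i^+)$. Adding the two inequalities (3) gives $\langle p-p',u_i\rangle\le-Q(u_i)$. Multiply by $\omega_i$, sum, and use the convexity of $Q$.

**Part 2.** By Part 1, $D$ is Lipschitz. Brouwer's theorem gives a fixed point $s^\star$ of $s\mapsto D(zd+As)$ on $V\Delta_T$. Put $u=D(zd+As)-s^\star$, so that $f(s)=(s-s^\star)-u$. By Part 1 and Cauchy–Schwarz,

$$\langle A(s-s^\star),f(s)\rangle\ge Q(s-s^\star)+\frac{Q(u)}{N_\varepsilon}\ge\frac{Q(f(s))}{N_\varepsilon+1}.$$

Lemma 2.1 then gives $\|f(s)\|\le(N_\varepsilon+1)\chi\|s-s^\star\|$, and $N_\varepsilon+1\le2/\varepsilon$.

**Part 3.** Let $p=zd+As$, $\xi=R(p;B_i^+)$ and $x_i=\omega_i\xi$. The replies produce the price $p-Af(s)$, so

$$g_i=(p+A^\top\xi)-Af(s)-A^\top(\xi-x_i).$$

By (3), $\langle p+A^\top\xi,x_i-u\rangle\le0$ for all $u\in\mathcal X_i$. Also $\|\xi-x_i\|\le B_i^+-B_i\le\varepsilon W$ and $\|f(s)\|\le\varepsilon W+\eta\le\frac32\varepsilon W$. Hence $\operatorname{gap}_i\le\frac52\varepsilon\ell W\cdot\sqrt2B_i$. □

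Set

$$\rho=\frac{\varepsilon^2W}{4\chi},\qquad\text{so that}\qquad\eta\le\frac{\rho}{4\chi}. \tag{5}$$

If $\|s-s^\star\|\le\rho$, Part 2 gives $\|\tilde f\|\le\varepsilon W/2+\eta\le\varepsilon W$. Thus *every query within $\rho$ of $s^\star$ is accepted*.

## B Separable Demand: The Proof of Theorem 4.1

Dividing $A$, $z$ and all prices by $\kappa$ changes none of $f,\chi,\sigma,W,v_j,F_\pi$. Here and in Appendix C.1 we therefore take $\kappa=1$. Then $\lambda,\gamma\le1-\sigma$, $\ell\le1/\sigma$ and $\mu\ge\sigma$.

**Lemma B.1.** *For every $S$, we have $y^S_t\in[\sigma,1]$ for $t\in S$, and $1-(A^\top y^S)_t\in[\sigma,1]$ for $t\notin S$. If $u\notin S$, then $|y_t^{S\cup\{u\}}-y_t^S|$ vanishes for $t>u$ and is at most $(1-\sigma)^{u-t}$ for $t\le u$.*

*Proof.* Let $a_t=1-\lambda(L^\top y^S)_t$. On $S$ this equals $y_t^S$, and off $S$ it equals $1-(A^\top y^S)_t$. Since $(L^\top y)_{t-1}=y_t+\gamma(L^\top y)_t$,

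$$a_T=1,\qquad a_{t-1}=1-\gamma+(\gamma-\lambda\mathbb 1\{t\in S\})\,a_t .$$

If $a_t\in[0,1]$, then $a_{t-1}$ lies between $1-\gamma$ and $1-\lambda\mathbb 1\{t\in S\}$. Both belong to $[\sigma,1]$, and the first claim follows by backward induction.

Adding $u$ to $S$ leaves $a_t$ unchanged for $t\ge u$. It changes $y^S_u$ by $a_u\le1$ and $a_{u-1}$ by $-\lambda a_u$. Each further backward step multiplies the change by $\gamma$ or $\gamma-\lambda$, both of modulus at most $1-\sigma$. □

In particular, $\sigma j\le M_j\le j$ and $v_j$ is a probability vector with support $S_j$. Moreover, $A^\top v_j$ attains its maximum at every period of $S_j$.

**Proof of Theorem 4.1. Part 1.** Put $b_0=0$ and $b_T=\infty$, and let $m$ be the first index with $b_m\ge B$. Summation by parts gives

$$x:=Bv_T+F_\pi\min\{b,B\}=\sum_{j\le m}(\min\{b_j,B\}-b_{j-1})\,v_j .$$

So $x\in B\Delta_T$, and its support is exactly $S_m$. In the same way, $F_\pi(b-B)_+$ equals $\sum_{m\le j<T}\alpha_jv_j$ plus a multiple of $v_T$, with all $\alpha_j\ge0$. Hence

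$$-A^\top F_\pi b+A^\top x=BA^\top v_T-A^\top F_\pi(b-B)_+=\text{const}\cdot\mathbf 1-\sum_{m\le j<T}\alpha_jA^\top v_j .$$

This vector attains its minimum at every period of $S_m$, which is condition (3). Summing over agents, with $\sum_i\omega_iB_i^+=V$, gives (4).

**Part 2.** Let $\tilde y_j$ be supported on $S_j$ and satisfy $A\tilde y_j=1$ on $S_j$. Reversing time exchanges $A$ and $A^\top$, so Lemma B.1 applies to $\tilde y_j$ with time reversed.

The product $\langle\tilde y_l,A^\top y_j\rangle$ equals $\mathbf 1^\top\tilde y_l$ for $l\le j$, and it equals $M_j$ for $l\ge j$. Taking $l=j$ shows that $\mathbf 1^\top\tilde y_j=M_j$. Thus

$$\langle\tilde y_l,A^\top y_j\rangle=M_{\min\{l,j\}}. \tag{6}$$

In particular, $M_{j+1}-M_j=\langle\tilde y_{j+1},A^\top(y_{j+1}-y_j)\rangle$. Only period $t_{j+1}$ contributes to this product, and both factors there lie in $[\sigma,1]$. So $M_{j+1}-M_j\in[\sigma^2,1]$, and

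$$\frac{\sigma^2}{2j^2}\le\vartheta_j:=\frac1{M_j}-\frac1{M_{j+1}}\le\frac1{\sigma^2j^2}. \tag{7}$$

For the upper bound, write

$$F_\pi c=-\sum_j\frac{c_j}{M_{j+1}}(y_{j+1}-y_j)+\sum_jc_j\vartheta_jy_j .$$

By Lemma B.1, the matrix with columns $y_{j+1}-y_j$ has absolute row and column sums at most $1/\sigma$, and hence norm at most $1/\sigma$. The first sum therefore has norm at most $\sigma^{-2}\|c\|_*$.

Coordinate $t_l$ of the second sum has modulus at most $\sigma^{-2}\sum_{j\ge l}|c_j|/j^2$. The dual form of Hardy's inequality states that $\sum_l(\sum_{j\ge l}\alpha_j/j)^2\le4\sum_j\alpha_j^2$. With $\alpha_j=|c_j|/j$, it bounds the norm of the second sum by $2\sigma^{-2}\|c\|_*$. So $\|F_\pi c\|\le3\sigma^{-2}\|c\|_*$.

For the lower bound, define $\tilde F_\pi$ from $\tilde v_j=\tilde y_j/M_j$. It obeys the same upper bound. By (6), $\langle\tilde v_l,A^\top v_j\rangle=1/M_{\max\{l,j\}}$, and therefore

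$$\langle\tilde v_l-\tilde v_{l+1},A^\top(v_j-v_{j+1})\rangle=\vartheta_j\mathbb 1\{l=j\}.$$

Using (7) and $\|A\|\le1/\sigma$,

$$\frac{\sigma^2}2\|c\|_*^2\le\sum_j\vartheta_jc_j^2=\langle\tilde F_\pi c,A^\top F_\pi c\rangle\le3\sigma^{-3}\|c\|_*\|F_\pi c\| .$$

This gives $\|c\|_*\le\Gamma\|F_\pi c\|$.

**Part 3.** Add to $w$ the smallest multiple of $v_T$ that makes it nonnegative. Some coordinate is now zero. Call it $t_T$, which determines $S_{T-1}$ and $v_{T-1}$. Subtract the largest multiple $\alpha_{T-1}\ge0$ of $v_{T-1}$ that preserves nonnegativity. A coordinate $t_{T-1}\in S_{T-1}$ is now zero. Continuing in this way exhausts the vector. Since $\mathbf 1^\top w=0$,

$$w=\sum_{j<T}\alpha_j(v_j-v_T)=F_\pi b,\qquad b_j=\alpha_1+\dots+\alpha_j .$$

By the proof of Part 1, the support of $R(-A^\top w;B)$ has size $1+|\{j:b_j<B\}|$ for every $B>0$. Hence $w$ determines $b$.

The finitely many closed convex cones $F_\pi\mathcal C$ cover the zero-sum subspace. By Part 2, $b(\cdot)$ is $\Gamma$-Lipschitz on each. Splitting the segment from $w$ to $w'$ into pieces that lie in single cones proves the last claim. □

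## C Three Searches: The Proof of Theorem 4.2

### C.1 Implicit Steps by Parallel Bisection

Let $\psi$ be the inverse of $x\mapsto x+2\varphi(x)$ on $[0,\infty)$. The function $\varphi$ is continuous and nondecreasing with $\varphi(0)=0$. So $\psi$ is increasing and 1-Lipschitz, with $\psi(0)=0$.

Let $Jx=x-(\mathbf 1^\top x)v_T$ and

$$w(s)=J\big(2s-A^{-\top}(zd+As)\big).$$

The entries of $v_T$ are at most $1/(\sigma T)$, so $\|J\|\le2/\sigma$. Using $\|A^{-1}\|\le1/\mu$, $\chi\le\sigma^{-2}$ and $z\|d\|\le\ell W$, we get

$$\|w(s)-w(s')\|\le\Gamma\|s-s'\|,\qquad\|w(0)\|\le\Gamma W. \tag{8}$$

**The Exact Step.** Given $s$, write $w(s)=F_\pi\beta$ with $\beta\in\mathcal C$. Let $b=\psi(\beta)\in\mathcal C$ and $Z=2A^\top-A$, and put

$$\hat q=Vv_T+\tfrac12F_\pi(\beta-b),\qquad s^+=s-\frac{Z(s-\hat q)}{9\ell}. \tag{9}$$

Since $\beta-b=2\varphi(b)$, (4) gives $\hat q=D(-A^\top F_\pi b)$. Up to a multiple of $v_T$, the vector $F_\pi b$ equals $2(s-\hat q)-A^{-\top}(zd+As)$. As $A^\top v_T$ is a multiple of $\mathbf 1$, we conclude that

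$$\hat q=D\big(zd+As-2A^\top(s-\hat q)\big).$$

Let $u=s-\hat q$ and $v=\hat q-s^\star$. The price in the last display exceeds $zd+As^\star$ by $Av-Zu$. Lemma A.1(1) thus gives $\langle Zu,v\rangle\ge Q(v)$. Also $\langle Zu,u\rangle=Q(u)$, and $\|Zu\|^2\le9\ell Q(u)$ by Lemma 2.1. Since $s-s^\star=u+v$,

$$\|s^+-s^\star\|^2\le\|s-s^\star\|^2-\frac{2(Q(u)+Q(v))}{9\ell}+\frac{Q(u)}{9\ell}.$$

Finally, $Q(u)+Q(v)\ge\frac12Q(u+v)\ge\frac\mu2\|s-s^\star\|^2$. Hence

$$\|s^+-s^\star\|\le\Big(1-\frac1{36\chi}\Big)\|s-s^\star\| . \tag{10}$$

**Bisection.** The only unknown in (9) is $b=\psi(\beta)$. We keep an interval $\mathcal I_j\subseteq[0,\infty)$ for each coordinate. A *round* sorts the midpoints into a vector $c\in\mathcal C$ and makes the query whose reference price is $-A^\top F_\pi c$.

By (4), the answer determines $F_\pi\varphi(c)$ within $\eta$. Least squares and Theorem 4.1(2) recover $\varphi(c)$ within $\Gamma\eta$ in $\|\cdot\|_*$. Each midpoint $x$ thus receives an estimate $\tilde\varphi(x)$ with error at most $\Gamma T\eta$. We keep the right half of $\mathcal I_j$ if $x+2\tilde\varphi(x)<\beta_j$, and the left half otherwise.

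Let $\zeta=2\Gamma T\eta$. In the first case $x\le\psi(\beta_j)+\zeta$, and in the second $x\ge\psi(\beta_j)-\zeta$. So a round halves every interval and preserves the invariant that $\psi(\beta_j)$ is within $\zeta$ of $\mathcal I_j$. The definition of $\eta$ gives $2\zeta\le\rho/(24\Gamma\chi)$.

**The Search.** Start from $s^0=0$, $\beta^{-1}=0$ and $\mathcal I_j=\{0\}$. Let $\nu=\lceil\log_2(192\Gamma^3\chi)\rceil$, which is $O(\log(2/\sigma))$. Step $n=0,1,\dots$ is as follows.

1. Query $s^n$, and write $w(s^n)=F_\pi\beta^n$ with $\beta^n\in\mathcal C$.
2. Widen each $\mathcal I_j$ by $|\beta^n_j-\beta_j^{n-1}|$ on both sides and intersect it with $[0,\infty)$. As $\psi$ is 1-Lipschitz and nonnegative, the invariant now holds for $\beta^n$.
3. Perform $\nu$ rounds.
4. Compute $s^{n+1}$ from (9), with the left endpoints of the intervals in place of $b$.

Let $h^n$ be the vector of interval lengths after step $n$, with $h^{-1}=0$. Let $\tau_n=W(1-\frac1{72\chi})^n$. We show by induction that

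$$\|s^n-s^\star\|\le\tau_n\qquad\text{and}\qquad\|h^{n-1}\|_*\le2\tau_n,$$

up to and including the first $n$ with $\tau_n<\rho$. Both hold for $n=0$. Suppose that they hold through $n$ and that $\tau_n\ge\rho$.

For $n\ge1$ we have $\|s^n-s^{n-1}\|\le3\tau_n$. By (8) and Theorem 4.1(3), $\|\beta^n-\beta^{n-1}\|_*\le3\Gamma^2\tau_n$, and this also holds for $n=0$. Therefore

$$\|h^n\|_*\le2^{-\nu}(2+6\Gamma^2)\tau_n\le\frac{\tau_n}{24\Gamma\chi}\le2\tau_{n+1}.$$

Since $\|\mathbf 1\|_*\le2$, the left endpoints are within $\|h^n\|_*+2\zeta\le\tau_n/(12\Gamma\chi)$ of $\psi(\beta^n)$ in $\|\cdot\|_*$. The error in $\hat q$ is thus at most $\tau_n/(24\chi)$. As $\|Z\|\le3\ell$, the error in $s^+$ is at most $\tau_n/(72\chi)$. Together with (10), this gives $\|s^{n+1}-s^\star\|\le\tau_{n+1}$.

After $O(\chi\log(W/\rho))=O(\chi\log(\chi/\varepsilon))$ steps we have $\tau_n<\rho$, so $s^n$ is accepted. Each step uses $\nu+1$ queries. This proves Part 1. □

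### C.2 Boundary Layers and Cutting Planes

We now assume only (A). Let $E_m$ be the space of vectors that are constant on $\{t:m<t\le T-m\}$. Its dimension is at most $\min\{T,2m+1\}$.

**Lemma C.1.** *Let $a=1+1/(4H)$. The distance from $s^\star$ to $E_m$ is at most $16HWa^{-m}$.*

*Proof.* Let $p^\star=zd+As^\star$ and $\xi_i=R(p^\star;B_i^+)$. By (3), there is $\theta_i$ with $p^\star+A^\top\xi_i\ge\theta_i\mathbf 1$ and equality on the support of $\xi_i$. Since $B_i^+\le W$, we have $\theta_i\le2\ell W$.

We compare with a stationary solution that has the same multipliers. Let $\bar s\ge0$ solve $\bar s=\sum_i\omega_i(\theta_i/\ell-\bar s)_+$, and put $\bar\xi_i=(\theta_i/\ell-\bar s)_+$. Then $\bar s,\bar\xi_i\le2W$. Also $\ell(\bar s+\bar\xi_i)\ge\theta_i$, with equality if $\bar\xi_i>0$.

Let $u_i=\xi_i-\bar\xi_i\mathbf 1$ and $u=\sum_i\omega_iu_i=s^\star-\bar s\mathbf 1$. Let $d'$ be the reversal of $d$. We have $A\mathbf 1=\ell\mathbf 1-(\ell-\kappa)d$ and $A^\top\mathbf 1=\ell\mathbf 1-(\ell-\kappa)d'$. So the two slack vectors of agent $i$ differ by

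$$r_i=Au+A^\top u_i+(z-(\ell-\kappa)\bar s)\,d-(\ell-\kappa)\bar\xi_i\,d'.$$

Complementarity gives $r_{i,t}u_{i,t}\le0$ for all $i$ and $t$.

Let $\Omega$ be diagonal with entries $\Omega_t=a^{\min\{t-1,T-t\}}$. We have $1-\gamma a\ge(1-\gamma)/2$, so $\|\Omega d\|=\|\Omega d'\|\le2/(1-\gamma)$. Since $|\Omega_t/\Omega_{t'}-1|\le a^{|t-t'|}-1$, bounding row and column sums gives

$$\|\Omega A\Omega^{-1}-A\|\le\lambda\sum_{j\ge1}\gamma^{j-1}(a^j-1)=\frac{\lambda(a-1)}{(1-\gamma a)(1-\gamma)}\le\frac\mu2 .$$

The same bound holds for $A^\top$.

Put $Y^2=\|\Omega u\|^2+\sum_i\omega_i\|\Omega u_i\|^2$, and expand the inequality $\sum_i\omega_i\langle\Omega r_i,\Omega u_i\rangle\le0$. Its quadratic terms are at least $\frac\mu2Y^2$. For its linear terms, use $|z-(\ell-\kappa)\bar s|\le2\ell W$, $\sum_i\omega_i\bar\xi_i^2\le4W^2$ and Cauchy–Schwarz. We obtain

$$\frac\mu2Y^2\le4\ell W\cdot\frac2{1-\gamma}\cdot Y,\qquad\text{so}\qquad Y\le16HW .$$

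Finally, $\Omega_t\ge a^m$ for $m<t\le T-m$. Replacing these coordinates of $s^\star$ by $\bar s$ moves it by at most $Ya^{-m}$. □

**The Search.** Let $\rho'=\varepsilon\rho/(6\chi^2)$. Choose the smallest $m$ with $16HWa^{-m}\le\rho'/2$, so that $m=O(H\log(H/\varepsilon))$. Start from the ball of radius $2W$ about the origin in $E_m$. Query the centroid $s$ of the current body. If it is rejected, keep only the points $u$ with $\langle A(s-u),\tilde f\rangle\ge0$.

For a rejected query, $r:=\|s-s^\star\|>\rho$. By (5) and Lemma A.1(2), $\eta\le r/(4\chi)$ and $\|\tilde f\|\le3\chi r/\varepsilon$. Hence, whenever $\|u-s^\star\|\le\rho'$,

$$\langle A(s-u),\tilde f\rangle\ge\mu r^2-\ell r\eta-\ell\rho'\|\tilde f\|\ge\mu r^2\Big(1-\frac14-\frac12\Big)>0 .$$

So each cut is nontrivial on $E_m$ and retains the ball of radius $\rho'/2$ in $E_m$ about the projection of $s^\star$. That ball lies in the initial body.

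A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). The number of rejections is therefore $O(\dim E_m\cdot\log(4W/\rho'))$, which is $O(\dim E_m\cdot\log(\chi/\varepsilon))$. This proves Part 2. □

### C.3 Explicit Steps with Doubling

For $n=1,2,4,\dots$, restart from $s=0$ and make $\lceil4(n+1)\chi\log(W/\rho)\rceil+1$ queries. After each, update $s\leftarrow s-\alpha A^\top\tilde f$ with $\alpha=1/((n+1)\ell)$.

Suppose $n\ge N$. Lemmas 2.1 and A.1(2) give

$$\alpha\|A^\top f(s)\|^2\le\langle s-s^\star,A^\top f(s)\rangle\qquad\text{and}\qquad\langle s-s^\star,A^\top f(s)\rangle\ge\mu\|s-s^\star\|^2 .$$

An exact update thus multiplies $\|s-s^\star\|$ by at most $1-\alpha\mu/2$. After a rejection, (5) shows that the answer error adds at most $\alpha\ell\eta\le\frac{\alpha\mu}4\|s-s^\star\|$. The distance contracts by $1-\alpha\mu/4$ per query, so this run contains an acceptance. Summing the run lengths up to the first $n\ge N$ proves Part 3. □

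## D From Queries to Episodes: The Proof of Theorem 3.1

We prove Proposition 3.2 at the same time. We will use

$$\log(\chi/\varepsilon_m)\le2^{m+1}\log(2\chi),\qquad\Lambda(\varepsilon_m)\le2^{m+1}\Lambda(1/2). \tag{11}$$

**Part 1.** Against arbitrary competitors, the values read in Step 1 may be wrong. We first bound the scale $\hat W$ computed from them. If the test in Step 1 passes, then $\hat z\|d\|\le\|P\|\le\ell W$. Since $P_1\ge z$ and $\lambda<2\kappa$,

$$\kappa\hat V=P_T-\gamma^{T-1}P_1\le(Aq)_T\le2\kappa V.$$

So $\hat W\le3W$.

By the budget and (11), stage $m$ lasts $O(4^m\Lambda(1/2)\log(2\chi))$ episodes. Each of its episodes that passes the gap test has gap at most $24\varepsilon_{m-1}\ell WB_i$. The first episode, and the one that triggers Step 4, have gap at most $3\ell WB_i$ each. The sum $\sum_m4^m\varepsilon_{m-1}$ is bounded by an absolute constant. Hence the gaps before Step 4 sum to at most $\Theta_i$. This bounds the regret of those episodes against every comparator.

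On $\alpha$-strongly convex losses with gradients bounded by $G$, OPGD with steps $1/(\alpha j)$ has regret at most $\frac{G^2}{2\alpha}(1+\log K)$ (Hazan et al., 2007, Theorem 1). Applying this with $\alpha=2\mu$ to the remaining episodes proves Part 1.

**Part 2.** In self-play the first price is $zd+\kappa Ve_T$, so all agents read the true $z$ and $V$. We show by induction that all agents start stage $m$ together, from a profile $\bar X$ with

$$\operatorname{gap}_i(\bar X)\le4\varepsilon_{m-1}\ell WB_i\quad\text{for all }i.$$

For $m=0$ this follows from the general bound $3\ell WB_i$.

During stage $m$ the agents see the same data, so they generate the same queries. Since prices are affine in demand,

$$P=(1-\varepsilon_m)\bar P+\varepsilon_m\big(zd+AD(zd+As)\big).$$

Thus $\tilde f=f(s)$. With the observation errors of Proposition 3.2, the bound $\|A^{-1}\|\le1/\mu$ gives $\|\tilde f-f(s)\|\le\eta$.

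Let $X$ be a profile played in this stage. Then $\|x_i-\bar x_i\|\le\sqrt2\varepsilon_mB_i$ and $\|g_i(X)-g_i(\bar X)\|\le2\sqrt2\varepsilon_m\ell V$. For $u\in\mathcal X_i$,

$$\langle g_i(X),x_i-u\rangle=\langle g_i(\bar X),\bar x_i-u\rangle+\langle g_i(X)-g_i(\bar X),\bar x_i-u\rangle+\langle g_i(X),x_i-\bar x_i\rangle .$$

Since $\varepsilon_m\le\varepsilon_{m-1}/2$, this gives

$$\operatorname{gap}_i(X)\le(4\varepsilon_{m-1}+4\varepsilon_m+3\varepsilon_m)\,\ell WB_i\le7.5\,\varepsilon_{m-1}\ell WB_i. \tag{12}$$

Observation errors change the computed gap by at most $\varepsilon_m\mu\eta B_i\le\frac12\varepsilon_{m-1}\ell WB_i$. So the gap test never fails. By Theorem 4.2, a query is accepted within the budget, and Lemma A.1(3) completes the induction. No agent reaches Step 4, so the sum in Part 1 gives $\operatorname{Reg}_i(K)\le\Theta_i$.

Now fix $\delta$, and let $M$ be the first index with $8\chi\varepsilon_M\le\delta$. Then $M\ge1$ and $\varepsilon_M=\varepsilon_{M-1}^2>(\delta/(8\chi))^2$. Therefore

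$$2^M\log(2\chi)=O(\log(\chi/\delta))\qquad\text{and}\qquad\Lambda(\varepsilon_M)=O(\Lambda(\delta)).$$

By Theorem 4.2 and (11), the first episode and stages $0,\dots,M$ together take

$$O\Big(\min\{\Lambda(\varepsilon_M),T,N\chi\}\sum_{m\le M}2^m\log(2\chi)\Big)=O\big(\min\{\Lambda(\delta),T,N\chi\}\log(\chi/\delta)\big)$$

episodes. In every later episode, (12) gives $\operatorname{gap}_i\le8\varepsilon_M\ell WB_i\le\delta\mu WB_i$. By (2), $\operatorname{dist}^2\le\delta VW$.

**Part 3.** Put $\delta=\chi\exp(-k/(C\chi\log(2/\sigma)))$. If $\delta\le1/2$, apply Part 2. Otherwise, feasibility alone gives $\operatorname{dist}^2(X^k)\le4V^2\le8\delta VW$. □
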